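\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\setlist[enumerate]{label=\textup{(\roman*)}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\title{A spectral-gap criterion for reduction to one dimension in the optimisation of indefinite-weight principal eigenvalues with asymmetric Robin parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study when the one-dimensional minimiser of an indefinite-weight principal eigenvalue with asymmetric Robin parameters remains a global minimiser in higher dimensions. On a cylinder $(0,1)\times\Sigma$ with Robin ends, an insulated side and a constant background potential, we prove that every optimal favourable set of volume fraction $c$ is a slab once the first nonzero Neumann eigenvalue $\mu(\Sigma)$ exceeds $C/\min\{c,1-c\}^2$. The constant $C$ is absolute: it does not depend on the dimension, the cross-section, the contrast of the weight, the Robin parameters or the potential. The order is optimal for $c\le1/3$, since no slab is then a minimiser if $\mu(\Sigma)<1/(4c^2)$. In a setting that includes axially varying potentials and sectors of spherical shells, we identify the best threshold valid for all cross-sections with that of two coupled one-dimensional problems. It is finite exactly when the one-dimensional optimal eigenfunctions have no critical point at the level of the free boundary. For full shells with constant potential we give an explicit condition for symmetry breaking. For positive Robin parameters and $c$ close to $1$ we also decide, apart from two borderline cases, whether the optimal set is radial.
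\end{abstract}

\medskip
\noindent\textbf{Keywords:} principal eigenvalue; indefinite weight; asymmetric Robin parameters; shape optimisation; spectral gap; symmetry breaking

\medskip
\noindent\textbf{2020 Mathematics Subject Classification:} 35P15, 35J25, 49Q10, 92D25.

\section{Introduction}\label{sec:introduction}

A population that diffuses in a bounded habitat $\Omega\subset\mathbb R^n$ and is partly lost through its boundary can be modelled by the logistic equation
\[
u_t=\Delta u+(\omega m-q)u-u^2\quad\text{in }\Omega,\qquad \partial_{\mathbf n}u+\beta u=0\quad\text{on }\partial\Omega .
\]
The sign-changing weight $m$ describes the resources, $q\ge0$ is a fixed background mortality, and $\beta\ge0$ measures the hostility of the exterior. The population persists when $\omega$ exceeds the positive principal eigenvalue $\lambda(m)$ of
\begin{equation}\label{eq:pb}
\left\{
\begin{aligned}
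\Delta\phi+(\lambda m-q)\phi&=0&&\text{in }\Omega,\\
\partial_{\mathbf n}\phi+\beta\phi&=0&&\text{on }\partial\Omega .
\end{aligned}
\right.
\end{equation}
Following Cantrell and Cosner \cite{CC}, one minimises $\lambda(m)$ under the bounds $-1\le m\le\kappa$ and a constraint on $\int_\Omega m$. Minimisers are bang--bang \cite{LY,HKL,SSZ}, so the problem becomes
\begin{equation}\label{eq:shape}
\min\{\lambda(E):\ |E|=c|\Omega|\},\qquad \lambda(E):=\lambda(m_E),\quad m_E:=\kappa\chi_E-\chi_{\Omega\setminus E},
\end{equation}
with $\kappa>0$ and $c\in(0,1)$. Throughout, we assume that $c<1/(1+\kappa)$ if both $q$ and $\beta$ vanish identically, and we identify sets that differ by a null set.

On an interval, \eqref{eq:shape} was solved in \cite{LY} for Neumann conditions and in \cite{HKL,LLNP} for equal Robin parameters. Schneider, Schneiderov\'a and Zhang \cite{SSZ} allowed different parameters at the two ends and introduced the potential $q$. They proposed the one-dimensional results as a benchmark for higher dimensions, and asked whether the analysis can be carried over to shells and other special geometries; see also \cite{SSZshell}.

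To do so, one must know that the optimal set does not depend on the transverse variables, and this can fail. For cylinders, Kao, Lou and Yanagida \cite{KLY} (Neumann conditions) and Hinterm\"uller, Kao and Laurain \cite{HKL} (Robin ends) studied small perturbations of a slab, and observed numerically a transition between slabs and rounded sets. The periodic problem behaves similarly \cite{RH}. Symmetry breaking in thin annuli is proved in \cite{KLY}, and in \cite{CGIKO} for Dirichlet conditions. Related transitions for the torsion problem in cylinders are studied in \cite{CIP,LW}. We have not found in the literature a proof that a slab or a concentric shell is a \emph{global} minimiser of \eqref{eq:shape}.

The first aim of this paper is to settle the question on cylinders $(0,1)\times\Sigma$ up to absolute constants when $c\le1/3$, and to give a sufficient condition for all $c$. The ends carry Robin parameters $\beta_0,\beta_1$, the side is insulated, and $q$ is constant. Let $\mu(\Sigma)$ be the first nonzero Neumann eigenvalue of $\Sigma$. Theorem~\ref{thm:cylinder} states that
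\begin{align*}
\mu(\Sigma)>C/\min\{c,1-c\}^{2}\quad&\Longrightarrow\quad\text{every optimal set is a slab }(a,a+c)\times\Sigma,\\
c\le\tfrac13\ \text{ and }\ \mu(\Sigma)<1/(4c^2)\quad&\Longrightarrow\quad\text{no slab is optimal}.
\end{align*}
Here $C$ is independent of $n$, $\Sigma$, $c$, $\kappa$, $\beta_0$, $\beta_1$ and $q$. Thus, for $c\le1/3$, the scale of the transition is purely geometric. It is the same for weakly and strongly hostile surroundings, and for ends that are nearly reflecting or nearly lethal. The cross-section need not be convex or small. If it is convex, then $\mu(\Sigma)\ge\pi^2/\operatorname{diam}(\Sigma)^2$ by \cite{PW}, so it suffices that $\min\{c,1-c\}$ exceed a fixed multiple of its diameter. The optimal slab is described in Proposition~\ref{prop:onedim}.

The second aim is to find the exact form of such a criterion, also for variable potentials and for shells. Theorem~\ref{thm:gap} shows that the best threshold $\mu_*$ valid for all cross-sections is that of a cross-section with only two points. It also determines when $\mu_*$ is finite, which is always so for constant $q$. In particular, for constant $q$ the optimal sets in all sufficiently narrow sectors of a shell are radial. Theorem~\ref{thm:shell} treats the full shell, again for constant $q$. It excludes radial minimisers under an explicit smallness condition on $\beta_0,\beta_1$, and gives a criterion for radial optimality as $c\to1$ which is sharp apart from borderline cases.

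We do not optimise the constant $C$, which is large in our proof. We do not compute the exact transition for an individual cross-section, or describe the optimal sets that are not products. The level-set inequality in Lemma~\ref{lem:level} is a one-dimensional version of the method of Bossel and Daners \cite{Bossel,Daners}. The compactness argument in Theorem~\ref{thm:gap}(iii) is of a kind familiar for ground states on thin products \cite{TTV}, and Lemma~\ref{lem:second} is the second variation used in \cite{KLY,HKL}. The main new ingredients are the reduction to two points and the uniform estimate in Lemma~\ref{lem:column}.

In the rest of this section we fix the setting. Section~\ref{sec:gap} proves the general criterion. Section~\ref{sec:onedim} treats the interval with constant coefficients, Section~\ref{sec:cylinder} treats cylinders, and Section~\ref{sec:shell} treats shells.

Let $\Sigma$ be a bounded Lipschitz domain in a Euclidean space or in a sphere, or a whole sphere. We write $\av{\cdot}$ for the mean over $y\in\Sigma$. Let $w$ and $b$ be positive Lipschitz functions on $[R_0,R_1]$ with $\int w=1$, let $0\le q\in L^\infty(R_0,R_1)$, and let $\beta_0,\beta_1\in[0,\infty)$. For $I\subset(R_0,R_1)$ and $f\in H^1(R_0,R_1)$, set $|I|=\int_Iw$ and
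\[
D(f)=\int(f'^2+qf^2)w+\beta_0w(R_0)f(R_0)^2+\beta_1w(R_1)f(R_1)^2,\qquad \|f\|_b^2=\int bf^2w .
\]
On $\Omega=(R_0,R_1)\times\Sigma$, write $v_y=v(\cdot,y)$ and $E_y=\{x:(x,y)\in E\}$. A set $E$ is admissible if $\av{|E_y|}=c$, and
\begin{equation}\label{eq:rayleigh}
\lambda(E)=\inf\left\{\frac{\av{D(v_y)+\|\nabla_yv\|_b^2}}{\av{\int m_Ev^2w}}:\ v\in H^1(\Omega),\ \av{\textstyle\int m_Ev^2w}>0\right\}.
\end{equation}
A cylinder corresponds to $w=b=1$ on $(0,1)$. A sector of a shell corresponds to $\Sigma\subseteq\mathbb S^{n-1}$, $w$ proportional to $x^{n-1}$, and $b=x^{-2}$, where $x$ is the radius.

By the direct method and the bathtub principle \cite{LY,LLNP,SSZ}, optimal sets exist, and an optimal set $E$ with eigenfunction $u>0$ satisfies $\{u>t\}\subset E\subset\{u\ge t\}$ for some $t>0$. The same holds for the one-dimensional problem obtained by omitting $y$. We denote its minimum by $\Lambda$, and put
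\[
\alpha=(1+\kappa)\Lambda,\qquad Q_I(f)=D(f)-\Lambda\int m_If^2w .
\]
Then $Q_I\ge0$ whenever $|I|=c$. An \emph{optimal pair} $(I,\phi)$ consists of a set with $|I|=c$ and a function $\phi>0$ with $Q_I(\phi)=0$, normalised so that $\{\phi>1\}\subset I\subset\{\phi\ge1\}$. It is \emph{regular} if $\phi'\ne0$ at every point of $[R_0,R_1]$ where $\phi=1$. Finally, set
\[
\mathcal Q_E(v)=\av{Q_{E_y}(v_y)+\|\nabla_yv\|_b^2}.
\]
A \emph{product} $I\times\Sigma$ has the same eigenvalue as $I$. Hence, if $\mathcal Q_E(v)<0$ for some admissible $E$ and some $v$, no product is optimal.

\section{A sharp spectral-gap criterion}\label{sec:gap}

Let $\mu_*\in[0,\infty]$ be the infimum of the numbers $\mu\ge0$ such that
\begin{equation}\label{eq:two}
\theta Q_{I_1}(v_1)+(1-\theta)Q_{I_2}(v_2)+\mu\,\theta(1-\theta)\|v_1-v_2\|_b^2\ge0
\end{equation}
for all $\theta\in(0,1)$, all $v_1,v_2\in H^1(R_0,R_1)$, and all sets with $\theta|I_1|+(1-\theta)|I_2|=c$. This number depends only on the one-dimensional data. If it is finite, \eqref{eq:two} holds for $\mu=\mu_*$.

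\begin{theorem}[Exact threshold]\label{thm:gap}
In the setting of \eqref{eq:rayleigh}, the following hold.
\begin{enumerate}
\item If $\mu(\Sigma)>\mu_*$, the optimal sets are exactly the products $I\times\Sigma$ with $I$ optimal in one dimension.
\item For every $\mu<\mu_*$ there is a planar Lipschitz domain $\Sigma$ with $\mu(\Sigma)>\mu$ for which no product is optimal.
\item $\mu_*<\infty$ if and only if every optimal pair is regular. If $q$ is constant, every optimal pair is regular.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $E$ be admissible and $v\in H^1(\Omega)$. Put $\psi=\av{v}$ and
\[
j(y)=Q_{E_y}(v_y)+\mu_*\|v_y-\psi\|_b^2,\qquad e(y)=|E_y|-c .
\]
If $e(y)=0$, then $j(y)\ge0$. If $e(y)>0>e(y')$, choose $\theta$ with $\theta e(y)+(1-\theta)e(y')=0$. Since
\[
\theta\|v_y-\psi\|_b^2+(1-\theta)\|v_{y'}-\psi\|_b^2\ge\theta(1-\theta)\|v_y-v_{y'}\|_b^2,
\]
inequality \eqref{eq:two} gives $\theta j(y)+(1-\theta)j(y')\ge0$, that is, $j(y)/e(y)\ge j(y')/e(y')$. As $\av{e}=0$, the sets $\{e>0\}$ and $\{e<0\}$ are both null or both non-null. So there is $\tau\in\mathbb R$ with $j\ge\tau e$ a.e., and therefore $\av{j}\ge0$. The Poincar\'e inequality on $\Sigma$ now yields
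\[
\mathcal Q_E(v)\ge(\mu(\Sigma)-\mu_*)\av{\|v_y-\psi\|_b^2}.
\]
Thus $\lambda(E)\ge\Lambda$. If equality holds, the eigenfunction is independent of $y$, and by its equation so is $m_E$.

(ii) Fix $\mu'\in(\mu,\mu_*)$ with $\mu'>0$, and data $\theta,I_i,v_i$ that violate \eqref{eq:two} at $\mu'$. Let $\Sigma_\varepsilon$ consist of two squares of areas $\theta$ and $1-\theta$, joined by a channel of length $1$ and width $\varepsilon$. Let $\zeta$ equal $1$ on the first square and $0$ on the second, and be affine in the channel. Then $\int|\nabla\zeta|^2=\varepsilon$, and
\begin{equation}\label{eq:dumbbell}
\mu(\Sigma_\varepsilon)=(1+o(1))\,\varepsilon/\bigl(\theta(1-\theta)\bigr).
\end{equation}
This is classical \cite{JM}, and we recall the reason. Testing with $\zeta$ gives the upper bound. A normalised eigenfunction is therefore $O(\sqrt\varepsilon)$-close in $H^1$ to constants $a_1,a_2$ on the squares. By the trace embedding into $L^4$, its means over the two mouths of the channel are $a_i+O(\varepsilon^{1/4})$. Its mass in the channel tends to zero, so $\theta(1-\theta)(a_1-a_2)^2\to1$. Its energy in the channel is at least $\varepsilon(a_1-a_2+o(1))^2$, which gives the lower bound.

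Dilate $\Sigma_\varepsilon$ by the factor $(\varepsilon/(\mu'\theta(1-\theta)))^{1/2}$. After this, the gap tends to $\mu'$ and $\av{|\nabla\zeta|^2}\to\mu'\theta(1-\theta)$. Take $v=v_2+\zeta(v_1-v_2)$. Let $E_y$ be $I_1$ and $I_2$ over the two squares, and any fixed set of measure $c$ over the channel. Then $E$ is admissible, and $\mathcal Q_E(v)$ tends to the negative left-hand side of \eqref{eq:two}.

(iii) Suppose that $\mu_*<\infty$, and let $(I,\phi)$ be an optimal pair. Given $I_1$ and $v_1$, take $v_2=\phi$ and let $I_2$ maximise $\int_{I_2}\phi^2w$ among sets of the measure required in \eqref{eq:two}. By continuity of $\phi$, we have $Q_{I_2}(\phi)=\alpha\theta(|I_1|-c)+o(\theta)$ as $\theta\to0$. Hence
\[
Q_{I_1}(v_1)+\alpha(|I_1|-c)+\mu_*\|v_1-\phi\|_b^2\ge0 .
\]
For $v_1=(1\pm\varepsilon)\phi$, this reads $\alpha\int(\chi_{I_1}-\chi_I)(v_1^2-1)w\le\mu_*\varepsilon^2\|\phi\|_b^2$. Let $K=\{|\phi-1|\le\varepsilon/2\}$. Choosing $I_1=I\cup K$ for the upper sign and $I_1=I\setminus K$ for the lower sign gives $|K|=O(\varepsilon)$. Since $\phi\in W^{2,\infty}$, a critical point at level $1$ would force $|K|$ to be at least of order $\sqrt\varepsilon$. So the pair is regular.

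Conversely, suppose that all optimal pairs are regular and that \eqref{eq:two} fails along a sequence $\mu\to\infty$, with $\theta$ depending on $\mu$. In this paragraph and the next, $M$ denotes constants independent of $\mu$. For each such $\mu$ and $\theta$, minimise the left-hand side of \eqref{eq:two} over $I_i$ and $v_i$, subject to $\int(\theta v_1^2+(1-\theta)v_2^2)w=1$. The minimum $\sigma$ lies in $[-\kappa\Lambda,0)$. It is attained with $v_i\ge0$ and $\{v_i>t\}\subset I_i\subset\{v_i\ge t\}$ for a common $t$. Put
\[
\psi=\theta v_1+(1-\theta)v_2,\qquad h=v_1-v_2,\qquad F_i=(\Lambda m_{I_i}+\sigma-q)v_i .
\]
Both $\psi$ and $h$ satisfy the Robin conditions, and
\begin{equation}\label{eq:lanes}
-(w\psi')'/w=\theta F_1+(1-\theta)F_2,\qquad -(wh')'/w+\mu bh=F_1-F_2 .
\end{equation}
The first right-hand side is bounded in modulus by $M\psi$, so $\psi$ is bounded in $W^{2,\infty}$. The maximum principle gives $\mu\|h\|_\infty\le M(1+\|h\|_\infty)$. Hence $\mu\|h\|_\infty\le M$, and $h$ is bounded in $W^{2,\infty}$ as well.

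Along a subsequence, $v_1$ and $v_2$ therefore converge in $C^1$ to the same nonzero function $\phi$, and $t\to t_0$. Since $\sigma<0$, the bathtub principle shows that $\phi/t_0$ belongs to an optimal pair. By regularity, $|\{|v_2-t|\le s\}|\le Ms$ for all $s>0$ and all large $\mu$. On $I_1\triangle I_2$ we have $|v_2-t|\le|h|$, so $|I_1\triangle I_2|\le M\|h\|_\infty$. Testing the second equation in \eqref{eq:lanes} with $h$ gives
\[
\|h'\|_2^2+\mu\|h\|_2^2\le M\|h\|_\infty^2\le M\bigl(\|h\|_2^2+\|h\|_2\|h'\|_2\bigr).
\]
Thus $h=0$ for large $\mu$. But for $v_1=v_2$ the left-hand side of \eqref{eq:two} is nonnegative by the bathtub principle, a contradiction.

Finally, let $q$ be constant and let $(I,\phi)$ be an optimal pair. Put
\begin{equation}\label{eq:AB}
A=\kappa\Lambda-q,\qquad B=\Lambda+q,\qquad\text{so that }\alpha=A+B .
\end{equation}
Then $A>0$, since otherwise $Q_I(\phi)>0$. The function $W=\phi'^2+A(\phi^2-1)_++B(1-\phi^2)_+$ satisfies $W'=-2(w'/w)\phi'^2$ a.e., so $|W'|\le MW$. If $W$ vanished at a point, Gronwall's lemma would give $\phi\equiv1$, which does not solve the equation.
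\end{proof}

To rule out products for a given cross-section we use the second variation. For a regular optimal pair $(I,\phi)$, let $X$ be the finite set of points of $(R_0,R_1)$ where $\phi=1$, and put
\[
S(f)=Q_I(f)-\alpha\sum_{x\in X}\frac{w(x)f(x)^2}{|\phi'(x)|}.
\]

\begin{lemma}\label{lem:second}
If $S(f)+\mu(\Sigma)\|f\|_b^2<0$ for some $f\in H^1(R_0,R_1)$, then no product is optimal.
\end{lemma}

\begin{proof}
Let $Y$ be a Neumann eigenfunction for $\mu(\Sigma)$ with $\av{Y^2}=1$. It is bounded and has mean zero. Put $v=\phi+\varepsilon fY$. Define $E_y$ by moving each boundary point $x\in X$ of $I$ to the point $x'$ with $\int_x^{x'}w=-\varepsilon w(x)f(x)Y(y)/\phi'(x)$. Then $E$ is admissible. Since $\phi$ lies in the kernel of $Q_I$,
\[
\mathcal Q_E(v)=\varepsilon^2\bigl(Q_I(f)+\mu(\Sigma)\|f\|_b^2\bigr)-\alpha\av{\int(\chi_{E_y}-\chi_I)(v^2-1)w}.
\]
Between $x$ and $x'$ we have $v(s,y)^2-1=2\phi'(x)(s-x')+o(\varepsilon)$. Hence the right-hand side equals $\varepsilon^2(S(f)+\mu(\Sigma)\|f\|_b^2)+o(\varepsilon^2)$.
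\end{proof}

\section{The 1-dimensional case with constant coefficients}\label{sec:onedim}

In this section and the next, $w=b=1$ on $(0,1)$ and $q$ is constant. After a reflection we may assume that $\beta_0\le\beta_1$. For $v\ge0$, let $v^*$ be its nonincreasing rearrangement on $[0,1]$. Set
\[
D_0(v)=\int_0^1v'^2+\beta_0v(0)^2+\beta_1v(1)^2,\qquad s(p)=\max\{0,\ p/2,\ p-\beta_0\},\qquad\Phi=s^2 .
\]
The function $\Phi$ is convex. For $p\ge0$ we have $p/2\le s\le p$ and $s\le\Phi'\le2s$.

\begin{lemma}\label{lem:level}
Let $p$ be a piecewise $C^1$ function on $[0,1]$, extended by $0$ on the left and by $\beta_0+\beta_1$ on the right. For every nonnegative $v\in H^1(0,1)$,
\begin{equation}\label{eq:level}
D_0(v)\ge\int_0^1\bigl(p'-\Phi(p)\bigr)v^{*2}+\sum_{\rho\in[0,1]}\bigl(p(\rho^+)-p(\rho^-)\bigr)v^*(\rho)^2 .
\end{equation}
\end{lemma}

\begin{proof}
The right-hand side is continuous under uniform convergence of $v$. So we may assume that $v$ is positive and piecewise affine with nonzero slopes. For a level $t\in(\min v,\max v)$, let $\rho(t)=|\{v>t\}|$, $s_t=s(p(\rho(t)))$, and $n_t=\#\{v=t\}$. Integrating $v'^2\ge2s_vv|v'|-s_v^2v^2$, we obtain
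\begin{multline*}
D_0(v)\ge\int_{\min v}^{\max v}2t\bigl(n_ts_t+\beta_0\chi_{\{v(0)>t\}}+\beta_1\chi_{\{v(1)>t\}}\bigr)\,dt\\
+(\beta_0+\beta_1)v^*(1)^2-\int_0^1\Phi(p)v^{*2}.
\end{multline*}
For almost every $t$, either $n_t\ge2$, or $n_t=1$ and $v>t$ at one endpoint. The bracket is therefore at least $\min\{2s_t,s_t+\beta_0\}\ge p(\rho(t))$. So the first integral is at least $-\int_0^1p\,(v^{*2})'$, and an integration by parts gives \eqref{eq:level}.
\end{proof}

For $\lambda>q/\kappa$, consider the two initial value problems
\begin{equation}\label{eq:riccati}
\begin{aligned}
p_+'&=\Phi(p_+)+\kappa\lambda-q,&p_+(0)&=0,\\
p_-'&=\Phi(p_-)-\lambda-q,&p_-(1)&=\beta_0+\beta_1 .
\end{aligned}
\end{equation}
The function $p_-$ is defined and monotone on $[0,1]$, and positive on $[0,1)$.

\begin{proposition}[Optimal placement]\label{prop:onedim}
The number $\Lambda$ is the unique $\lambda>q/\kappa$ for which $p_+$ exists on $[0,c]$ and $p_+(c)=p_-(c)$. For this value, let $p=p_+$ on $[0,c]$ and $p=p_-$ on $[c,1]$, and let $r_0$ be the first point where $p=2\beta_0$. Then
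\[
I_*=(a_*,a_*+c),\qquad a_*=\tfrac12(r_0-c)_+,
\]
is optimal. Every optimal set is an interval.
\end{proposition}

\begin{proof}
As $\lambda\downarrow q/\kappa$, the value $p_+(c)$ tends to $0$, and $p_-(c)$ has a positive limit if $q+\beta_1>0$. If $q=\beta_1=0$, then $p_+(c)\sim\lambda\kappa c$ and $p_-(c)\sim\lambda(1-c)$, where $\kappa c<1-c$. Moreover, $p_+(c)\to\infty$ at a finite value of $\lambda$. So a matching value $\lambda$ exists. For any such value, Lemma~\ref{lem:level} gives
\[
D_0(v)\ge(\kappa\lambda-q)\int_0^cv^{*2}-(\lambda+q)\int_c^1v^{*2}\ge\int_0^1(\lambda m_I-q)v^2\qquad\text{if }|I|=c .
\]
Hence $\Lambda\ge\lambda$.

Since $p$ increases on $[0,c]$, is monotone on $[c,1]$, and has $p(1)\ge2\beta_0$, we have $p\ge2\beta_0$ on $[r_0,1]$. Define
\[
k(x)=\tfrac12\operatorname{sgn}(2x-r_0)\,p(|2x-r_0|)\ \text{ on }[0,r_0],\qquad k(x)=p(x)-\beta_0\ \text{ on }[r_0,1].
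\]
Then $k$ is continuous, $k(0)=-\beta_0$, $k(1)=\beta_1$, and $k'=k^2+\lambda m_{I_*}-q$. Thus $\phi=\exp(-\int k)$ is a positive eigenfunction for $I_*$, and $\lambda=\Lambda$.

Optimal sets are intervals when $q=0$, by the interval reduction in \cite[Section~2]{SSZ}; see also \cite[Proposition~4]{LLNP}. For $q>0$, the optimal sets coincide with those for zero potential and contrast $A/B$, with $A,B$ as in \eqref{eq:AB}, because the two problems have the same forms $Q_I$.
\end{proof}

From now on $\lambda=\Lambda$ in \eqref{eq:riccati}, and we write
\[
N=A+\Phi,\qquad P=p_+(c)=p_-(c),\qquad z=s(P),\qquad d=\min\{c,1-c\}.
\]
Thus $p_+'=N(p_+)$, $p_-'=N(p_-)-\alpha$, and $z\le P\le2z$. Since $p_+'\ge A+p_+^2/4$ and $p_+(c)$ is finite,
\begin{equation}\label{eq:basic}
A\le\pi^2/c^2,\qquad A\rho\le p_+(\rho)\le4/(c-\rho)\quad\text{for }0\le\rho<c .
\end{equation}
There are two possibilities for $p_-$. In the \emph{increasing case}, $p_-'\ge0$ on $[0,1]$. In the \emph{decreasing case}, $p_-'<0$ on $[0,1]$; then $p_-$ is concave, $p_-\ge2\beta_0$, and
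\begin{equation}\label{eq:concave}
|p_-'(\gamma)|\le\frac{p_-(\gamma)-2\beta_0}{1-\gamma}\qquad\text{for }0\le\gamma<1 .
\end{equation}
In both cases,
\begin{equation}\label{eq:alpha}
\alpha\le z^2+4z/d,\qquad \int_c^g\Phi(p_-)\ge\tfrac13z^2(g-c)\quad\text{for }c\le g\le1 .
\end{equation}
Indeed, $\alpha=A+z^2-p_-'(c)\le P/c+z^2+P/(1-c)$. For the second inequality, note that $s(p_-)$ is either nondecreasing, or concave and nonnegative. Hence $s(p_-(\rho))\ge z(g-\rho)/(g-c)$ on $(c,g)$.

\section{Cylinders with asymmetric Robin parameters}\label{sec:cylinder}

In this section $C$ denotes absolute constants. For $t>0$ and $v\ge0$, set
\[
G_t(v)=D_0(v)+B\int_0^1v^2-\alpha\int_0^1(v^2-t^2)_+-\alpha ct^2 .
\]
Since $\chi_Iv^2\le(v^2-t^2)_++t^2\chi_I$, every measurable $I$ satisfies
\begin{equation}\label{eq:lagrange}
Q_I(v)\ge G_t(v)-\alpha t^2(|I|-c).
\end{equation}
The functional $G_t$ is not bounded below. The next lemma shows that its negative part is controlled, uniformly in all parameters, by the deviation of $v^*$ from one height at one point.

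\begin{lemma}\label{lem:column}
Let $\ell=d/1000$, $\delta\in[\ell/200,\ell/100]$, $r=c-\delta$, and $H=\bigl(N(P)/N(p_+(r))\bigr)^{1/2}$. For all $t>0$ and all nonnegative $v\in H^1(0,1)$,
\[
G_t(v)\ge-\frac Cd\bigl(v^*(r)-tH\bigr)^2-\frac C{d^2}\left(\int_0^r(tH-v^*)_+^2+\int_r^1(v^*-tH)_+^2\right).
\]
\end{lemma}

\begin{proof}
By homogeneity we take $t=1$. Write $p_r=p_+(r)$ and $g=|\{v>1\}|$. Then $G_1(v)=G^g(v)$, where
\[
G^\gamma(v):=D_0(v)-A\int_0^\gamma v^{*2}+B\int_\gamma^1v^{*2}+\alpha(\gamma-c).
\]

\emph{Step 1: the size of $H$.} We claim that
\begin{equation}\label{eq:H}
\delta z/4\le H-1\le\delta z,\qquad Hp_r\le2z .
\end{equation}
The function $F=(N(P)/N(p_+))^{1/2}$ decreases from $H$ to $1$ on $[r,c]$. It satisfies $-F'=F\Phi'(p_+)/2$, which lies between $Fs(p_+)/2$ and $Fs(p_+)$. Moreover,
\[
F^2s(p_+)^2=z^2-A(F^2-1)\le z^2 .
\]
This gives both upper bounds. With \eqref{eq:basic}, they imply $A(F^2-1)\le2AH\delta z\le4\delta z^2/r\le3z^2/4$. Hence $Fs(p_+)\ge z/2$, and the lower bound follows.

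\emph{Step 2: a uniform concavity estimate.} For $\gamma\in[r,r+\ell]$, let $p_\gamma$ solve $p_\gamma'=N(p_\gamma)$ on $[r,\gamma]$ with $p_\gamma(\gamma)=p_-(\gamma)$. Put
\[
k(\gamma)=p_\gamma(r),\qquad L(\gamma)=\log\frac{N(p_-(\gamma))}{N(k(\gamma))},\qquad\sigma=\min\{P,1/\ell\}.
\]
Then $k(c)=p_r$ and $e^{L(c)}=H^2$. Differentiating $\int_{k(\gamma)}^{p_-(\gamma)}dp/N(p)=\gamma-r$ gives, almost everywhere,
\begin{equation}\label{eq:kL}
k'=-\alpha e^{-L},\qquad L'=\Phi'(k)+\frac{p_-'}{N(p_-)}\bigl(\Phi'(p_-)-\Phi'(k)\bigr).
\end{equation}
We claim that $L'\ge\sigma/32$.

First, $p_-\ge\sigma/2$ on $[r,r+\ell]$. In the decreasing case, concavity gives $P/2\le p_-\le2P$ there. In the increasing case, $p_-\ge P$ to the right of $c$. To the left of $c$, the inequality $p_-'\le p_-^2$ gives $1/p_-\le1/P+\delta\le2/\sigma$. Next, \eqref{eq:basic} and $Ac\le P$ give $A\ell\le\sigma/8$. Comparing $p_\gamma$ with the solution that equals $\sigma/2$ at $\gamma$, we find
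\[
k\ge\sigma/2-\ell(A+\sigma^2/4)\ge\sigma/8 .
\]
Thus $\Phi'(k)\ge\sigma/16$. Since $k\le p_-$, this proves the claim in the increasing case.

In the decreasing case, write $p=p_-(\gamma)\ge2\beta_0$. Then
\[
(p-2\beta_0)\bigl(\Phi'(p)-\Phi'(k)\bigr)\le2p(p-k).
\]
Indeed, if $k>2\beta_0$, the second factor is $2(p-k)$. Otherwise, the first factor is at most $p-k$ and the second is at most $2p$. Furthermore, $p-k\le\min\{\ell N(p),p\}$ and $N(p)\ge p^2/4$, so
\[
p(p-k)/N(p)\le\min\{2P\ell,4\}\le4\ell\sigma .
\]
By \eqref{eq:concave} and $1-\gamma\ge d/2$, the last term of $L'$ in \eqref{eq:kL} has modulus at most $16\ell\sigma/d<\sigma/32$. The claim follows.

\emph{Step 3: the case $r\le g\le r+\ell$.} We prove, for every $\gamma\in[r,r+\ell]$ and every $v$, that
\begin{equation}\label{eq:near}
G^\gamma(v)\ge-\frac Cd\bigl(v^*(r)-H\bigr)^2 .
\end{equation}
Let $\eta=\gamma-c$. Apply Lemma~\ref{lem:level} with $p_+$ on $(0,r)$, $p_\gamma$ on $(r,\gamma)$, and $p_-$ on $(\gamma,1)$. This gives
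\[
G^\gamma(v)\ge\alpha\eta-\bigl(p_r-k(\gamma)\bigr)v^*(r)^2 .
\]
By Step 2 and $\sigma|\eta|\le1$, for either sign of $\eta$,
\[
H^2\bigl(p_r-k(\gamma)\bigr)=\alpha\int_c^\gamma e^{L(c)-L}\le j:=\alpha\eta-\frac{\alpha\sigma\eta^2}{128},\qquad |j|\le2\alpha|\eta| .
\]
Writing $v^*(r)=H(1+\xi)$, we obtain
\[
G^\gamma(v)\ge\frac{\alpha\sigma\eta^2}{128}-4\alpha|\eta||\xi|-2\alpha|\eta|\xi^2\ge-\frac{C\alpha}{\sigma}\,\xi^2 .
\]
Finally, $1/\sigma\le1/z+\ell$. So \eqref{eq:alpha} and \eqref{eq:H} give
\[
\alpha/\sigma\le(z+4/d)(1+z\ell)\le4(1+zd)^2/d\le CH^2/d .
\]
This proves \eqref{eq:near}.

\emph{Step 4: the case $g<r$.} Here $G_1(v)=G^r(v)-\alpha\int_g^r(1-v^{*2})$, and $0\le v^*\le1$ on $(g,r)$. On this interval, \eqref{eq:alpha} and \eqref{eq:H} give
\[
\alpha(1-v^{*2})\le z^2+\frac{8z}{d}(1-v^*)\le\frac C{d^2}\Bigl(\frac{\delta z}4+1-v^*\Bigr)^2\le\frac C{d^2}(H-v^*)^2 .
\]
Together with \eqref{eq:near} for $\gamma=r$, this is the required bound.

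\emph{Step 5: the case $g>r+\ell$.} Apply Lemma~\ref{lem:level} with $p_+$ on $(0,r)$, zero on $(r,g)$, and $p_-$ on $(g,1)$. We have $v^*(g)\ge1$, $P\ge p_r+A\delta$, and
\[
p_-(g)+\alpha(g-c)=P+A(g-c)+\int_c^g\Phi(p_-).
\]
With \eqref{eq:alpha}, this yields
\[
G_1(v)\ge\tfrac13z^2(g-c)-p_r\bigl(v^*(r)^2-1\bigr)-A\int_r^g(v^{*2}-1).
\]
Let $\xi=(v^*-H)_+$. Then $v^{*2}-1\le2H(\delta z+\xi)+\xi^2$. By \eqref{eq:basic} and \eqref{eq:H},
\[
p_r(v^{*2}-1)\le4\delta z^2+4z\xi+4\xi^2/\delta\le5\delta z^2+8\xi^2/\delta .
\]
Since $A\le p_r/r$ and $v^*\ge1$ on $(r,g)$, we arrive at
\[
G_1(v)\ge z^2\Bigl(\frac{g-c}3-5\delta-\frac{5\delta(g-r)}r\Bigr)-\frac8\delta\,\xi(r)^2-\frac8{\delta r}\int_r^g\xi^2 .
\]
The bracket is positive, because $g-r\ge100\delta$ and $r\ge100\delta$. As $\delta$ is comparable to $d$ and $r\ge d/2$, the proof is complete.
\end{proof}

\begin{theorem}[Uniform criterion for cylinders]\label{thm:cylinder}
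There is an absolute constant $C$ with the following property. Let $n\ge2$, let $\Sigma\subset\mathbb R^{n-1}$ be a bounded Lipschitz domain, and let $\Omega=(0,1)\times\Sigma$. Impose Robin conditions with parameters $\beta_0,\beta_1\ge0$ on the ends and Neumann conditions on the side. Let $q\ge0$ be constant, $\kappa>0$ and $c\in(0,1)$, with $c<1/(1+\kappa)$ if $q=\beta_0=\beta_1=0$.
\begin{enumerate}
\item If $\mu(\Sigma)>C/\min\{c,1-c\}^2$, the minimisers of \eqref{eq:shape} are exactly the slabs $I\times\Sigma$, where $I$ is an optimal interval of the one-dimensional problem.
\item If $c\le1/3$ and $\mu(\Sigma)<1/(4c^2)$, no product $I\times\Sigma$ is a minimiser.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By Theorem~\ref{thm:gap}(i) and Proposition~\ref{prop:onedim}, it suffices to prove \eqref{eq:two} with $\mu=C/d^2$. Replacing $v_i$ by $|v_i|+\varepsilon$ and letting $\varepsilon\to0$, we may assume that $v_i>0$. Put
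\[
\psi=\theta v_1^*+(1-\theta)v_2^*,\qquad U=\theta(v_1^*-\psi)^2+(1-\theta)(v_2^*-\psi)^2=\theta(1-\theta)(v_1^*-v_2^*)^2 .
\]
Fix $r$ as in Lemma~\ref{lem:column}, and choose $t$ so that $tH=\psi(r)$. Since $\psi$ is nonincreasing, $(tH-v_i^*)_+\le|v_i^*-\psi|$ on $(0,r)$ and $(v_i^*-tH)_+\le|v_i^*-\psi|$ on $(r,1)$. When we average \eqref{eq:lagrange}, the terms $|I_i|-c$ cancel, and the lemma gives
\[
\theta Q_{I_1}(v_1)+(1-\theta)Q_{I_2}(v_2)\ge-\frac CdU(r)-\frac C{d^2}\int_0^1U .
\]
The left-hand side does not depend on $r$. Averaging over the allowed interval of $r$, whose length is $\ell/200$, bounds it from below by $-Cd^{-2}\int_0^1U$. Rearrangement is a contraction in $L^2$, so $\int_0^1U\le\theta(1-\theta)\|v_1-v_2\|_2^2$. This proves \eqref{eq:two}.

(ii) Take the pair $(I_*,\phi)$ from Proposition~\ref{prop:onedim}. The function $\phi$ has its maximum at $x_0=r_0/2$. At $x_1=a_*+c$ we have $\phi=1$ and $\phi'=-z$. Put $c'=x_1-x_0$. Then $z=\sqrt A\tan\vartheta$ with $\vartheta=\sqrt A\,c'\in(0,\pi/2)$. If $a_*=0$, then $c'\le c$. If $a_*>0$, then $c'=c/2$ and $1-x_1\ge(1-c)/2$. As $c\le1/3$, in both cases $x_1+2c'\le1$. Define
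\[
f(x)=\begin{cases}
z\,\dfrac{\phi(x)}{\phi(x_0)}\Bigl(1-\dfrac{(a_*-x)_+}{2c}\Bigr)_+,&0\le x\le x_0,\\[1.5ex]
z,&x_0\le x\le x_1,\\[0.5ex]
-\phi'(x)\Bigl(1-\dfrac{x-x_1}{2c'}\Bigr)_+,&x_1\le x\le1 .
\end{cases}
\]
Since $\phi$ is convex and nonincreasing on $(x_1,1)$, we have $|\phi'|\le z$ there. Hence $\|f\|_2^2\le2cz^2$ in both cases.

We estimate $Q_{I_*}(f)$ on the three pieces. On the first, integration by parts and the equation for $\phi$ give $0$ if $a_*=0$, and at most $z^2/(2c)$ if $a_*>0$. The second contributes $-Az^2c'$. On the third, $\phi'$ solves $(\phi')''=B\phi'$, and integration by parts gives at most $Bz+z^2/(2c')$. The point $x_1$ contributes $-\alpha z$ to $S(f)$, and any other point of $X$ contributes a negative amount. Now
\[
Az+Az^2c'=\frac{z^2}{c'}\bigl(\vartheta\cot\vartheta+\vartheta^2\bigr)\ge\frac{z^2}{c'} .
\]
So $S(f)\le-z^2/(2c')$ if $a_*=0$, and $S(f)\le-z^2/(2c')+z^2/(2c)$ if $a_*>0$. In both cases $S(f)\le-z^2/(2c)\le-\|f\|_2^2/(4c^2)$, and Lemma~\ref{lem:second} applies.
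\end{proof}

\section{Spherical shells}\label{sec:shell}

Let $n\ge2$ and $0<R_0<R_1$, and let $q$ be constant. We now write $r$ for the radius, so that $w$ is proportional to $r^{n-1}$ and $b=r^{-2}$. The parameters $\beta_0$ and $\beta_1$ belong to the inner and outer spheres, and $\Lambda$ is the minimum over radial sets.

By Theorem~\ref{thm:gap}, $\mu_*$ is finite. Hence all optimal sets are radial in every sector with insulated sides whose cross-section $\Sigma\subset\mathbb S^{n-1}$ has $\mu(\Sigma)>\mu_*$. In the full shell the gap is fixed at $\mu(\mathbb S^{n-1})=n-1$, and both symmetry and symmetry breaking occur.

For $\beta_0,\beta_1>0$, let $(A_1,\phi_1)$ be the first eigenpair of the Robin Laplacian in the shell, with $\phi_1>0$. Suppose that $\phi_1(R_0)\ne\phi_1(R_1)$. Let $R\in\{R_0,R_1\}$ give the smaller value, and let $\beta_R$ be the corresponding Robin parameter. The form
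\[
T(f)=D(f)-(A_1+q)\int f^2w+(n-1)\|f\|_b^2
\]
is independent of $q$ and coercive on $H^1(R_0,R_1)$, because its first two terms have a nonnegative sum. Set
\[
\nu=\min_{f(R)\ne0}\frac{T(f)}{w(R)f(R)^2},\qquad\Theta=\Bigl(1+\frac1\kappa\Bigr)\frac{A_1+q}{\beta_R\,\nu}.
\]

\begin{theorem}[Radial optimality in shells]\label{thm:shell}
Let $\Omega=\{R_0<|x|<R_1\}$ and let $q\ge0$ be constant.
\begin{enumerate}
\item No radial set is optimal if
\[
\max\Bigl\{\beta_0^2+\frac{(n-1)\beta_0}{R_0},\ \beta_1^2-\frac{(n-1)\beta_1}{R_1}\Bigr\}\le\Lambda+q .
\]
In particular, this holds for Neumann conditions and all admissible $\kappa$ and $c$.
\item Suppose that $\beta_0,\beta_1>0$, $\phi_1(R_0)\ne\phi_1(R_1)$ and $\Theta\ne1$, and let $c$ be sufficiently close to $1$. If $\Theta<1$, the unique optimal set is the concentric shell obtained by removing a layer along $\{|x|=R\}$. If $\Theta>1$, no radial set is optimal.
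\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $(I,\phi)$ be an optimal pair. It is regular, so at every critical point $\phi\ne1$ and $\phi''\ne0$. Let $r_1$ be a minimum point of $\phi$; then $\phi(r_1)<1$. Let $K$ be a maximal open interval with endpoint $r_1$ on which $\phi'\ne0$, and let $r_2$ be its other endpoint. Then $\phi'(r_2)=0$. This is clear if $r_2$ is interior. If $r_2$ is a boundary point, the outward derivative there is nonnegative by monotonicity and nonpositive by the Robin condition.

Put $f=\phi'\chi_K\in H^1(R_0,R_1)$. Differentiating the radial equation gives
\[
-\frac{(w\phi'')'}{w}+\Bigl(\frac{n-1}{r^2}+q-\Lambda m_I\Bigr)\phi'=\alpha\sum_{x\in X}\frac{\phi'(x)}{|\phi'(x)|}\,\delta_x .
\]
Hence $S(f)+(n-1)\|f\|_b^2$ reduces to a boundary term at $r_1$. This term is zero if $r_1$ is interior. For $r_1=R_0$ and $r_1=R_1$ it equals, respectively,
\[
w(R_0)\beta_0\phi(R_0)^2\Bigl(\beta_0^2+\frac{(n-1)\beta_0}{R_0}-B\Bigr),\qquad
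w(R_1)\beta_1\phi(R_1)^2\Bigl(\beta_1^2-\frac{(n-1)\beta_1}{R_1}-B\Bigr).
\]
So it is nonpositive. If the form $S+(n-1)\|\cdot\|_b^2$ were nonnegative, $f$ would minimise it. The Euler--Lagrange equation, or the natural boundary condition, at $r_2\notin X$ would then force $\phi''(r_2)=0$, which is false. The form therefore takes a negative value, and Lemma~\ref{lem:second} applies.

(ii) Normalise $\phi_1(R)=1$. Since $\phi_1$ is strictly superharmonic, its minimum is attained only at $r=R$, where $|\phi_1'|=\beta_R$. Let $c\to1$. The optimal eigenvalues, both radial and unrestricted, tend to $(A_1+q)/\kappa$. By $W^{2,p}$ estimates, the suitably normalised optimal eigenfunctions $u$ converge to $\phi_1$ in $C^1(\overline\Omega)$, and their threshold levels $t$ tend to $1$. Write $\bar u=\av{u}$. The sets $\{u\le t\}$ and $\{\bar u\le t\}$ lie in a layer of thickness $o(1)$ along $r=R$. In this layer $u$ and $\bar u$ are monotone in $r$, with slope of modulus $\beta_R+o(1)$. Put $\alpha_1=(1+1/\kappa)(A_1+q)$.

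Suppose that $\Theta>1$, and let $f$ attain $\nu$. For a radial optimal pair, $X$ consists of one point, which tends to $R$. So
\[
S(f)+(n-1)\|f\|_b^2\longrightarrow(\nu-\alpha_1/\beta_R)\,w(R)f(R)^2<0,
\]
and Lemma~\ref{lem:second} applies.

Suppose that $\Theta<1$, and let $u$ be an unrestricted optimal eigenfunction. It solves $-\Delta u-A_cu=-\alpha_cu\chi_{\{u<t\}}$, where $A_c\to A_1$ and $\alpha_c\to\alpha_1$. Test this equation with $h=u-\bar u$, which is orthogonal to all radial functions, and use the Poincar\'e inequality on the sphere. This gives
\begin{align*}
(1-o(1))\av{T(h_y)}&\le-\alpha_c\av{\int\bigl(u\chi_{\{u<t\}}-\bar u\chi_{\{\bar u<t\}}\bigr)h\,w}\\
&\le\alpha_c\av{\int\bar u\,\bigl|\chi_{\{u<t\}}-\chi_{\{\bar u<t\}}\bigr|\,|h|\,w}.
\end{align*}
Let $M(y)$ be the maximum of $|h_y|$ over the layer. On each ray, the two characteristic functions differ on an interval where $\bar u-t$ has one sign and $|\bar u-t|\le M(y)$. Its length is at most $M(y)/(\beta_R-o(1))$. Also $M(y)\le|h_y(R)|+o(1)\|h_y'\|_2$, so $w(R)M(y)^2\le(1/\nu+o(1))T(h_y)$. Altogether,
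\[
\av{T(h_y)}\le(\Theta+o(1))\av{T(h_y)} .
\]
Hence $h=0$ for $c$ close to $1$. Thus $u$ is radial, and the unfavourable set is the layer along $r=R$ with the prescribed volume.
\end{proof}

Both alternatives in (ii) occur in every shell. Clearly $\Theta>1$ for small $\kappa$. On the other hand, $A_1$ is bounded by the first Dirichlet eigenvalue, so $T$ is coercive uniformly in $\beta_0,\beta_1$ and $\nu$ is bounded below. Hence $\Theta<1$ when both Robin parameters are large.

\section{Conclusion}

The one-dimensional problem with asymmetric Robin parameters and a constant potential gives the exact global solution on every cylinder whose spectral gap exceeds an absolute multiple of $\min\{c,1-c\}^{-2}$. For $c\le1/3$, a gap of this order is also necessary. For axially varying potentials and for sectors of shells, the best criterion in terms of the gap alone is the two-point inequality \eqref{eq:two}. In full shells the radial reduction is valid for some parameters and false for others, so it has to be justified before a change of variables is used.

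Several questions remain open. The best absolute constant in Theorem~\ref{thm:cylinder} is not known, and it would be useful to evaluate $\mu_*$ in closed form. For shells, we do not know the full range of volume fractions in which the optimal set is radial.

\end{document}
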